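\documentclass[conference, letterpaper]{IEEEtran}

\usepackage{mathtools, amssymb}
    \DeclareMathOperator*\Prob{Prob}
    \newtheorem{theorem}{Theorem}
    \newtheorem{lemma}[theorem]{Lemma}
    \newtheorem{proposition}[theorem]{Proposition}
    \def\F{\mathbb F}
    \def\EE{\mathbb E}
    \def\I{\mathcal I}
    \def\J{\mathcal J}
    \def\LL{\mathcal L}

\begin{document}

\title{Sampling Decoders Have a Critical Temperature:
    \\ A Worst-Case Threshold for Erasure-Designed Polar Codes
    and Reed--Muller Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\boldmath
    A sampling decoder draws codewords from the posterior distribution,
    possibly at a raised temperature.  We ask when this can be done in
    polynomial time for every channel output.  Let the log-likelihood
    ratios be at most $\lambda$ in magnitude, let the code rate tend to
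    $R \in (0, 1)$, and put $\lambda_c = -\ln(2^{1-R} - 1)$.  We treat
    Reed--Muller codes, and polar codes designed for the erasure channel
    of capacity $R$ with a Bhattacharyya cutoff at least
    inverse-polynomially far from $0$ and $1$.  For both, approximate
    sampling takes polynomial time when $\lambda < \lambda_c$ and is
    NP-hard when $\lambda > \lambda_c$, under randomized reductions that
    are given the code.  For polar codes the hardness holds already over
    the binary symmetric channel, and it extends to every symmetric
    design channel of capacity $R$.  The sampler extends to those design
    channels when the cutoff at length $N$ is at least $1 - 1/N$.
\end{abstract}

\section{Introduction}

    Polar codes reach capacity under \emph{successive cancellation} (SC)
    \cite{Ari09} and are decoded in practice with lists \cite{TaV15}.
    How long those lists must be is only partly understood \cite{FVY21,
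    CoP22}.  Wang and Guruswami \cite{WaG24} suggested trading the list
    for independent \emph{agents}, each of which draws a codeword from
    the posterior distribution.  They showed that, whatever the channel
    outputs, $a$ agents come within $\ell/ae$ of the error probability
    of the best list of size $\ell$.  They also proposed warming the
    agents up by raising the posterior to a power $\beta < 1$.

    The running time was left open.  An agent starts over whenever it
    contradicts a frozen bit, and \cite[Section~II-D]{WaG24} argues only
    informally that most restarts can be skipped.  So at which
    temperatures can the posterior be sampled quickly, by any method and
    for every channel output?

    The classical hardness results concern maximum-likelihood decoding,
    that is, zero temperature.  They treat general linear codes
    \cite{BMT78, BrN90} or Reed--Solomon codes over large fields
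    \cite{GuV05}.  Sharp transitions between easy and hard sampling are
    known for the hard-core model on graphs of bounded degree
    \cite{Wei06, Sly10}, but there the reduction gets to build the
    graph.  Here the code is fixed, and the reduction chooses only the
    received word.

    The present paper finds a sharp transition all the same.  For a code
    $C \subseteq \F_2^N$ and a vector $L \in \mathbb R^N$ of
    log-likelihood ratios (LLRs), the posterior distribution is
    \[
        \pi_L(f) \propto \exp\Bigl(-\sum_i L_i f_i\Bigr),
        \qquad f \in C.
    \]
    For $0 < R < 1$, define
    \[ \lambda_c \coloneqq -\ln(2^{1-R} - 1). \]

    \begin{theorem}                                    \label{thm:polar}
        Fix a binary memoryless symmetric (BMS) channel $W$ with a
        finite output alphabet and capacity $R \in (0, 1)$.  Fix $\kappa
        \geqslant 1$ and $\lambda > 0$.  For each $N = 2^n$, let $C$ be
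        the polar code that uses the synthetic channels of $W$ with
        Bhattacharyya parameter at most $\theta = \theta_N$, where
        $N^{-\kappa} \leqslant \theta \leqslant 1 - N^{-\kappa}$.

        (a) Let $\lambda < \lambda_c$.  Assume that $W$ is an erasure
        channel or that $\theta \geqslant 1 - 1/N$.  Then, given $C$,
        any $L \in [-\lambda, \lambda]^N$, and any $\varepsilon \in (0,
        1/2)$, one can sample $\pi_L$ within total variation distance
        $\varepsilon$ in time $O(N^3) \varepsilon^{-O(1)}$.

        (b) Let $\lambda > \lambda_c$.  Suppose that a randomized
        polynomial-time algorithm samples $\pi_L$ within total variation
        distance $0.99$ for every $N$ and every $L \in \{-\lambda,
        \lambda\}^N$.  Then $\mathrm{NP} \subseteq \mathrm{P/poly}$.  If
        the codes can be constructed in polynomial time, then
        $\mathrm{NP} = \mathrm{RP}$.
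    \end{theorem}

    \begin{theorem}                                       \label{thm:rm}
        Take one Reed--Muller code for each length $N = 2^n$, with rates
        tending to $R \in (0, 1)$.  If $\lambda < \lambda_c$, the
        conclusion of Theorem~\ref{thm:polar}(a) holds.  If $\lambda >
        \lambda_c$, Theorem~\ref{thm:polar}(b) holds with $[-\lambda,
        \lambda]^N$ in place of $\{-\lambda, \lambda\}^N$.
    \end{theorem}

    Over a binary symmetric channel (BSC), $\lambda_c$ corresponds to
    crossover probability $1 - 2^{R-1}$.  At rate $1/2$ this is about
    $0.293$, while the Shannon limit is about $0.110$.  Both theorems
    concern the worst channel output; no hardness is claimed for typical
    outputs.

    The number $\lambda_c$ has appeared before.  It is the threshold at
    which a noisy random codeword can be close to uniform in the
    $L^\infty$ sense \cite{PaB23}, and Samorodnitsky's inequality
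    \cite{Sam20, HSS21} ties this property to erasure decoding.  We use
    that inequality on both sides of the threshold.  Our sampler
    combines it with Prange's information sets \cite{Pra62} and the
    Edwards--Sokal coupling \cite{EdS88}.  Our main task is to show that
    hardness begins exactly where this sampler stops.

    \smallskip\noindent
    \textbf{Organization:}
    Section~\ref{sec:tools} collects the tools.  Sections \ref{sec:warm}
    and~\ref{sec:cold} prove the two parts of Theorem~\ref{thm:polar}.
    Section~\ref{sec:rm} proves Theorem~\ref{thm:rm}.

\section{Temperature, Monomials, and Erasures}         \label{sec:tools}

    Throughout, $n$ is large, $\log$ is base two, and implied constants
    may depend on $W$, $R$, $\kappa$, and $\lambda$.  An operation on
    real numbers, including a biased coin flip, costs one step.

\subsection{Temperature rescales the LLRs}

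    The distribution proportional to $\pi_L^\beta$ is $\pi_{\beta
    L}$.\footnote{ We work with this target distribution directly.
    Tempering each conditional probability of SC separately gives a
    different distribution in general, because the normalizing factors
    depend on the prefix.}  Suppose that the code is used over a finite
    BMS channel $V$ whose largest LLR is $\Lambda \in (0, \infty)$.  The
    tempered LLR vectors lie in $[-\beta\Lambda, \beta\Lambda]^N$ and
    include all corners of that cube.  So, whenever both parts of
    Theorem~\ref{thm:polar} apply, the critical inverse temperature is
    \[ \beta_c = \lambda_c / \Lambda. \]

    Now $V$ is a mixture of BSCs with crossover probabilities at least
    $p \coloneqq 1/(1 + e^\Lambda)$.  If its capacity is at least $R$,
    then $R \leqslant 1 - h_2(p) < 1 + \log(1 - p)$, which says $\Lambda
    > \lambda_c$.  On such a channel, the untempered posterior is on the
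    hard side.

\subsection{Polar codes as polynomials}

    Number the polarization steps $1, \dotsc, n$, with step $1$ applied
    to the channel first.  A \emph{path} is a set $A \subseteq [n]$ that
    lists the steps where the minus transform is taken.  Its synthetic
    channel is $W_A$.  Index the coordinates by $x \in \F_2^n$.  The row
    of the polar transform that carries the bit $u_A$ is then the table
    of values of the monomial $x_A \coloneqq \prod_{k\in A} x_k$
    \cite{BDO16}.  Thus
    \[
        C = \operatorname{span}\{x_A : A \in \I\},
        \qquad \I \coloneqq \{A : Z(W_A) \leqslant \theta\}.
    \]
    The family $\I$ is \emph{down-closed}, meaning closed under subsets.
    This is because $V^-$ is a degradation of $V^+$ and both transforms
    preserve degradation.

    For a BMS channel $V$ with Bhattacharyya parameter $Z$ and capacity
    $I(V)$, we have \cite{Ari09, Kor09, Ari10}
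    \begin{gather}
        Z(V^+) = Z^2, \quad
        Z \sqrt{2 - Z^2} \leqslant Z(V^-) \leqslant 2Z - Z^2,
                                                          \label{ine:Z}
        \\ Z^2 \leqslant 1 - I(V) \leqslant Z.            \label{ine:I}
    \end{gather}
    We also use \emph{strong polarization} \cite{BGN22}.  For each
    constant $\sigma > 0$ there is $c > 0$ such that, for large $m$, at
    most $2^{(1-c)m}$ of the synthetic channels of $W$ at depth $m$ have
    $Z \in [2^{-\sigma m}, 1 - 2^{-\sigma m}]$.

\subsection{Two known facts about erasures}

    For a linear code $K$ and a set $S$ of coordinates, let $\nu_K(S)$
    be the dimension of the space of codewords supported in $S$.  Adding
    one element to $S$ raises $\nu_K$ by $0$ or $1$.  We write $\EE_t$
    for the expectation over a \emph{$t$-random} set $S$, which contains
    each coordinate independently with probability $t$.

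    The case $q = 2$ of the first fact is Samorodnitsky's inequality
    \cite{Sam20, HSS21}.  We need $q$ slightly above $2$ as well, so we
    include a proof.

    \begin{lemma}                                      \label{lem:chord}
        Let $q > 1$, $p \in [0, 1]$, and $t = \log_q(1 + (q - 1)p)$.
        Then $\EE_p\, q^{\nu_K} \leqslant q^{\EE_t \nu_K}$.
    \end{lemma}

    \begin{IEEEproof}
        Let $G_i$ be $\log_q$ of the conditional expectation of
        $q^{\nu_K}$ under $\EE_p$, given $S \cap [i]$.  Fix $S \cap [i -
        1]$.  The two possible values of $G_i$ are $g$ and $g + d$ for
        some $d \in [0, 1]$.  By convexity in $d$,
        \[ G_{i-1} = g + \log_q(1 - p + p q^d) \leqslant g + td. \]
        So $\EE_t G_{i-1} \leqslant \EE_t G_i$ for every $i$, and the
        last $G_i$ is $\nu_K$.
    \end{IEEEproof}

    Counting the codewords supported in $S$, we get
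    \begin{equation}
        \sum_{f\in K} e^{-\lambda|f|}
        = \EE_{e^{-\lambda}} 2^{\nu_K}
        \leqslant 2^{\EE_t \nu_K},
        \quad t = \log(1 + e^{-\lambda}).                 \label{ine:we}
    \end{equation}
    At $\lambda = \lambda_c$ this $t$ equals $1 - R$.

    The second fact rests on the erasure channel being the most capable
    BMS channel of its capacity; compare \cite{Sas11}.

    \begin{lemma}                                    \label{lem:capable}
        Let $V$ be a BMS channel of capacity $t$.  Let $\J$ be any
        family of paths and $K \coloneqq \operatorname{span}\{x_A : A
        \in \J\}$.  Then
        \[
            \EE_{1-t} \nu_K \leqslant \sum_{A\in\J} (1 - I(V_A)),
            \quad
            \EE_t \nu_{K^\perp} \leqslant \sum_{A\notin\J} I(V_A).
        \]
    \end{lemma}

    \begin{IEEEproof}
        About an input bit of entropy $u$, the erasure channel of
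        capacity $t$ conveys exactly $tu$ bits.  The channel $V$ conveys
        at most $tu$ bits.  For a BSC this follows from the convexity in
        Mrs.\ Gerber's lemma \cite{WyZ73}, and $V$ is a mixture of BSCs.

        Send a uniform codeword of $K$ through $V$.  Replace $V$ by the
        erasure channel one coordinate at a time, conditioning on the
        other outputs.  The conditional entropy of the codeword never
        rises, and it ends at $\EE_{1-t} \nu_K$.  By symmetry, its
        initial value is unchanged if the frozen bits are made uniform
        and revealed to the receiver.  The chain rule in SC order then
        gives the first bound.

        The second bound follows from the first, using
        $\nu_{K^\perp}(S) = |S| - |\J| + \nu_K(S^{\mathrm c})$ and
        $\sum_A I(V_A) = Nt$.
    \end{IEEEproof}

\section{Sampling While It Is Warm}                     \label{sec:warm}

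    Put $\delta \coloneqq \tanh(\lambda/2)$.  The condition $\lambda <
    \lambda_c$ is equivalent to $\log(1 + \delta) < R$.

\subsection{Erase first, then solve}

    \begin{proposition}                              \label{pro:sampler}
        Fix $t \leqslant 1$ with $\log(1 + \delta) < t$.  Let $C$ be any
        linear code and let $\mu \geqslant \EE_t \nu_{C^\perp}$.  For
        every $L \in [-\lambda, \lambda]^N$ and $\varepsilon \in (0,
        1/2)$, one can sample $\pi_L$ within total variation distance
        $\varepsilon$ in time $N^3 2^{O(\mu)} \varepsilon^{-O(1)}$.  The
        constants depend only on $\lambda$ and $t$.
    \end{proposition}

    \begin{IEEEproof}
        Write $\nu$ for $\nu_{C^\perp}$.  Let $y_i$ be the hard decision
        on $L_i$, and let $\delta_i \coloneqq \tanh(|L_i|/2) \leqslant
        \delta$.  As a function of $f_i$,
        \[
            e^{-L_i f_i} \propto
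            (1 - \delta_i) + 2 \delta_i \mathbf 1[f_i = y_i].
        \]
        Let $S$ contain each $i$ independently with probability
        $\delta_i$.  Expanding the product over $i$ shows that $\pi_L$
        is the $f$-marginal of the distribution on pairs $(S, f)$
        proportional to
        \[
            \Prob(S)\, 2^{|S|}\, \mathbf 1[f \in C,\ f|_S = y|_S].
        \]
        Call $S$ \emph{feasible} if some codeword agrees with $y$ on
        $S$.  In that case exactly $|C|\, 2^{\nu(S)-|S|}$ codewords do.
        So the $S$-marginal is proportional to
        \begin{equation}
            \Prob(S)\, 2^{\nu(S)}\, \mathbf 1[S \text{ is feasible}].
                                                      \label{for:weight}
        \end{equation}
        Note that every $S$ with $\nu(S) = 0$ is feasible.

        The sampler has a cutoff $k$.  It draws $S$ and runs Gaussian
        elimination.  If $S$ is feasible and $\nu(S) \leqslant k$, then
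        with probability $2^{\nu(S)-k}$ it outputs a uniform codeword
        that agrees with $y$ on $S$.  Otherwise it tries again.

        We first bound $\Prob(\nu = 0)$ from below.  By monotonicity we
        may take every $\delta_i$ to be $\delta$.  Since $\delta
        \leqslant \log(1 + \delta) < t$, we can generate $S$ by thinning
        a $t$-random set $S_1$.  The dual codewords supported in $S_1$
        have an information set of size $\nu(S_1)$.  If the thinning
        removes all of it, then $\nu(S) = 0$.  By Jensen's inequality,
        \[ \Prob(\nu = 0) \geqslant (1 - \delta/t)^\mu. \]

        Next, by continuity, there is $q > 2$ with $\log_q(1 + (q -
        1)\delta) \leqslant t$.  By monotonicity and
        Lemma~\ref{lem:chord}, the share of \eqref{for:weight} lost to
        the cutoff is at most
        \[
            \frac{(2/q)^k\, \EE_\delta\, q^\nu}{\Prob(\nu = 0)}
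            \leqslant \Bigl(\frac2q\Bigr)^k
            \Bigl(\frac q{1 - \delta/t}\Bigr)^\mu.
        \]
        This is below $\varepsilon/2$ for some $k = O(\mu +
        \log(1/\varepsilon))$.  Each trial succeeds with probability at
        least $2^{-k} (1 - \delta/t)^\mu$.  So giving up after
        $2^{O(\mu)} \varepsilon^{-O(1)}$ trials costs at most another
        $\varepsilon/2$.
    \end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:polar}(a)}

    Pick $t$ strictly between $\log(1 + \delta)$ and $R$.  By
    Proposition~\ref{pro:sampler}, it suffices to prove
    \begin{equation}
        \EE_t \nu_{C^\perp} \leqslant 5.                 \label{ine:five}
    \end{equation}
    If $\theta \geqslant 1 - 1/N$, every frozen path has $I(W_A)
    \leqslant 2/N$ by \eqref{ine:I}, and Lemma~\ref{lem:capable} gives
    \eqref{ine:five}.  A cutoff such as $\theta = N^{-2}$, the usual
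    choice for communication, takes more work because it freezes some
    very good channels.

    \begin{IEEEproof}[Proof of \eqref{ine:five} when $W$ is an erasure
        channel]
        Fix $s \in (t, R)$ and let $V$ be the erasure channel of
        capacity $s$.  Along a path, let $v < w$ be the current
        capacities of the descendants of $V$ and $W$.  A minus step maps
        a capacity $z$ to $z^2$, and a plus step maps it to $2z - z^2$.
        Call a frozen path $A$ \emph{slow} if $I(V_A) > 1/N$.

        \emph{Step 1: slow paths are rare.}
        In the coordinate $\ln(z/(1 - z))$, the minus map has derivative
        $2/(1 + z)$ and the plus map has derivative $2/(2 - z)$.  Both
        are at least $1$.  The first is at least $4/3$ on the negative
        axis, and the second is at least $4/3$ on the positive axis.

        Track the interval from $v$ to $w$ in this coordinate.  Call a
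        step \emph{outward} if it is a minus and the midpoint is
        negative, or a plus and the midpoint is nonnegative.  No step
        shortens the interval, and an outward step stretches it by a
        factor of at least $7/6$.  A slow path ends with an interval
        inside $[-\ln N, \kappa \ln N]$, so it has $O(\log n)$ outward
        steps.  A path is determined by the positions of its outward
        steps.  Hence there are at most $Q$ slow paths, for some $Q =
        2^{O(\log^2 n)}$ with $n \leqslant Q \leqslant N$.

        \emph{Step 2: a frozen path $A$ with $|A| \leqslant \log^3 n$
        has $I(V_A) \leqslant 1/Q$.}
        Define $\rho > 1$ by $s = R^\rho$.  The inequality $v \leqslant
        w^\rho$ survives minus steps.  It also survives plus steps,
        because $2w^\rho \leqslant (w^2)^\rho + (2w - w^2)^\rho$ by
        convexity.

        Each step at most doubles $1 - w$.  As $A$ is frozen, $1 - w
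        \geqslant N^{-\kappa-1}$ all along $A$.  So a run of $j$ plus
        steps that starts at $w$ satisfies $2^j w \leqslant (\kappa +
        1)n$.  The run takes $v$ to at most $2^j v$, and it takes $w$ to
        at least $2^j w/(1 + 2^j w)$.  It therefore multiplies $v/w$ by
        $O(n)$.  Minus steps only decrease $v/w$.

        The path has at most $\log^3 n + 1$ runs, and the longest has $j
        \geqslant n/(2\log^3 n)$.  When that run starts,
        \[
            v/w \leqslant w^{\rho-1}
            \leqslant 2^{-\Omega(n/\log^3 n)}.
        \]
        From then on, $v/w$ grows by a factor of at most $2^{O(\log^4
        n)}$.  So at the end $v \leqslant v/w \leqslant 1/Q$.

        \emph{Step 3: thinning removes what is left.}
        Let $\I' \coloneqq \I \cup \{A : I(V_A) > 1/Q\}$.  This family
        is down-closed, and $\I' \setminus \I$ consists of slow paths.
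        Let $C'$ be its code, and write $\nu \coloneqq \nu_{C^\perp}$
        and $\nu' \coloneqq \nu_{C'^\perp}$.  Then $\nu \leqslant \nu' +
        Q$, and Lemma~\ref{lem:capable} gives
        \[ \EE_s \nu' \leqslant N \cdot \frac1N + Q \cdot \frac1Q = 2. \]

        Take any $g \in C^\perp \setminus C'^\perp$.  Let $A \in \I'$ be
        minimal with $\langle g, x_A \rangle = 1$.  Then $A \notin \I$,
        so $|A| > \log^3 n$ by Step 2.  Fixing the variables in $A$
        splits $\F_2^n$ into $2^{|A|}$ subcubes.  The indicator of each
        is $x_A$ plus a sum of proper divisors of $x_A$, so its inner
        product with $g$ is $1$.  Hence $g$ has weight at least
        $2^{\log^3 n}$.

        Obtain a $t$-random set $S$ by thinning an $s$-random set $S_1$.
        If $\nu'(S_1) \leqslant Q$, then at most $2^{2Q}$ words of
        $C^\perp$ are supported in $S_1$.  So the probability that $S$
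        supports a word of $C^\perp \setminus C'^\perp$ is at most
        \[ 2/Q + 2^{2Q} (t/s)^{2^{\log^3 n}} \leqslant 3/Q. \]
        Outside this event $\nu(S) = \nu'(S)$.  Therefore $\EE_t \nu
        \leqslant 2 + Q \cdot 3/Q = 5$.
    \end{IEEEproof}

\subsection{An agent that never restarts}

    With a high cutoff, SC can replace Gaussian elimination.

    \begin{proposition}                                \label{pro:agent}
        Let $W$ be an erasure channel, $\theta \geqslant 1 - N^{-2}$,
        and $L \in [-\lambda_c, \lambda_c]^N$.  Draw $S$ as in
        Proposition~\ref{pro:sampler}, erase $y$ outside $S$, and run SC
        once.  Set each frozen bit to $0$ and each undetermined
        information bit by a fair coin.  This takes $O(N \log N)$ time,
        and the output is within total variation distance $2/N$ of
        $\pi_L$.
    \end{proposition}

    \begin{IEEEproof}
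        Here $\delta_i \leqslant 2^R - 1 \leqslant R$.  So, with
        probability at least $1 - 1/N$, SC finds every frozen bit
        undetermined.  The words that agree with $y$ on $S$ correspond
        bijectively to the values of the undetermined bits.  On this
        event, therefore, $\nu_{C^\perp}(S) = 0$, and the output is a
        uniform codeword that agrees with $y$ on $S$.  By Lemmas
        \ref{lem:chord} and~\ref{lem:capable}, the total mass of
        \eqref{for:weight} is at most $2^{1/N}$.  So the two
        distributions overlap in mass at least $(1 - 1/N) 2^{-1/N}
        \geqslant 1 - 2/N$.
    \end{IEEEproof}

\section{Why Is Cold Sampling Hard?}                    \label{sec:cold}

    We reduce from Håstad's theorem \cite{Has01}.  Fix $\eta \in (0,
    1/6)$ and consider a system of $E$ equations over $\F_2$, each in
    three distinct variables.  It is NP-hard to tell a
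    \emph{yes-system}, where some assignment violates at most $\eta E$
    equations, from a \emph{no-system}, where every assignment violates
    at least $E/3$.

    The obstacle is that a sample need not be a nearest codeword,
    because many distant codewords can outweigh a close one.  We will
    bound this effect by $\exp(N^{1-\Omega(1)})$.  We will then store
    the system in rows of the polar transform so heavy that violating an
    equation costs much more than that.

\subsection{From equations to tests}

    A \emph{test} for a polynomial $g$ is a pair $(x, \tau)$, and $g$
    \emph{fails} it if $g(x) \neq \tau$.

    \begin{lemma}                                      \label{lem:tests}
        For each $\alpha > 0$ there is $\alpha' > 0$ such that the
        following holds for large $n$.  Let $Y \subseteq [n]$.  Let
        $\LL$ be a down-closed family of subsets of $Y$ with at least
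        $2^{\alpha n}$ maximal members, and let $D \coloneqq
        \operatorname{span}\{x_A : A \in \LL\}$.  From $\LL$ and a
        system of $E \leqslant 2^{\alpha' n}$ equations, one can compute
        in time $2^{O(n)}$ a list of tests on $\F_2^Y$ such that
        \begin{itemize}
            \item each point occurs in at most $E$ tests;
            \item for a yes-system, some $g \in D$ fails at most $\eta
                E$ tests;
            \item for a no-system, every $g \in D$ fails at least $E/3$
                tests.
        \end{itemize}
    \end{lemma}

    \begin{IEEEproof}
        By the Sauer--Shelah lemma \cite{Sau72}, there is a set $J
        \subseteq Y$ of size $8s$, with $s = \Omega(n)$, each of whose
        subsets equals $A \cap J$ for some maximal $A \in \LL$.  Find
        $J$ by exhaustive search.

        Greedily choose $2^{\Omega(s)}$ words in $[8]^s$, any two of
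        which agree in fewer than $s/3$ places.  As in \cite{KaS64},
        identify $J$ with $[s] \times [8]$ and each word with its graph.
        None of these sets lies in the union of three others.  Extend
        them to maximal members $A_1, A_2, \dotsc$ of $\LL$ with those
        intersections with $J$, one for each variable $z_1, z_2, \dotsc$
        of the system.

        Write $\mathbf 1_A$ for the indicator vector of $A$.  For every
        $A \in \LL$ other than the $A_i$, list $E$ copies of the test
        $(\mathbf 1_A, 0)$.  For every equation $z_i + z_j + z_k =
        \tau$, list the test $(\mathbf 1_{A_i \cup A_j \cup A_k},
        \tau)$.  The two kinds of tests use different points, since the
        unions are not in $\LL$.

        By maximality, each polynomial $\sum_i z_i x_{A_i}$ passes all
        tests of the first kind.  Its value at $\mathbf 1_{A_i \cup A_j
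        \cup A_k}$ is $z_i + z_j + z_k$, so it fails one test per
        violated equation.  Any other $g \in D$ contains a monomial
        $x_A$ with $A$ not among the $A_i$.  For a minimal such $A$ we
        have $g(\mathbf 1_A) = 1$, so $g$ fails at least $E$ tests.
    \end{IEEEproof}

\subsection{Hovering over the useless channel}

    We now find such a family $\LL$ among paths with few minus steps.
    These are the paths whose rows are heavy.

    \begin{lemma}                                      \label{lem:hover}
        Fix $\gamma \in (0, 1/8]$ and put $b \coloneqq \lfloor \gamma n
        \rfloor$.  There is $\alpha > 0$ such that, for large $n$, some
        path $P$ has the following properties.

        (i) $|P| \leqslant b$.

        (ii) If $P \subseteq A \in \I$, then $A \setminus P \subseteq (n
        - 2b, n]$.

        (iii) At least $2^{\alpha n}$ maximal members of $\I$ contain
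        $P$.
    \end{lemma}

    \begin{IEEEproof}
        Measure how weak a channel is by $\omega \coloneqq -\log(-\ln
        Z)$.  By \eqref{ine:Z}, a plus step lowers $\omega$ by exactly
        $1$, and a minus step never lowers it.  Moreover,
        \begin{equation}
            |\omega(V^-) - 2\omega(V)| \leqslant 2
            \quad\text{when } \omega(V) \geqslant 2.  \label{ine:double}
        \end{equation}
        To see this, put $z \coloneqq -\ln Z(V) \leqslant 1/4$.  Then
        \eqref{ine:Z} gives $1 - Z(V^-) \geqslant z^2/4$ and $Z(V^-)^2
        \geqslant 1 - 4z^2$.  Hence $z^2/4 \leqslant -\ln Z(V^-)
        \leqslant 4z^2$.

        Let $B \coloneqq \lceil 4/\gamma \rceil$.  Starting from $W$,
        take minus steps until $\omega \geqslant B + 1$.  By
        \eqref{ine:Z}, this needs $O(1)$ steps.  Then repeat the
        following \emph{cycle}.
        \begin{itemize}
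            \item Take plus steps until $\omega < B + 2$.
            \item Either take one more plus step or do not.
            \item Take a minus step.
        \end{itemize}
        We say that the path \emph{hovers} for as long as it follows
        these rules.  By \eqref{ine:double}, each cycle ends with
        $\omega \in [2B - 2, 2B + 6]$.  So the first cycle has length
        $O(1)$, and each later one has length between $B/2$ and $2B$.

        Put $h \coloneqq \lceil \log((\kappa + 2)n) \rceil$.  Suppose
        that a path $A$ takes a plus at step $j$ and keeps hovering
        through $h$ more minus steps.  We claim that
        \begin{equation}
            A \cup \{j\} \notin \I.                     \label{for:rigid}
        \end{equation}
        Let $d$ be the excess of $\omega$ along $A \cup \{j\}$ over
        $\omega$ along $A$.  Step $j$ starts from $\omega \geqslant B +
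        1$, so $d \geqslant B$ after it.  A plus step preserves $d$.  By
        \eqref{ine:double}, a minus step takes $d$ to at least $2d - 4$,
        so it at least doubles $d - 4$.  After $h$ minus steps, $A \cup
        \{j\}$ thus has $\omega \geqslant 2^h$.  It ends with $\omega
        \geqslant 2^h - n > \kappa n$.  This gives $Z > 1 - N^{-\kappa}
        \geqslant \theta$, as claimed.

        Let $P$ be the set of minus steps among the first $n - b$ steps
        of one hovering path.  Then $|P| \leqslant 2n/B + O(1) \leqslant
        b$, which is (i).  Every $j \leqslant n - 2b$ is followed by
        more than $h$ elements of $P$.  So \eqref{for:rigid} and
        down-closure give (ii).

        For (iii), finish the cycle in progress at step $n - b$.  Run
        $\lfloor b/4B \rfloor$ \emph{free} cycles with arbitrary
        choices, and then $h$ cycles with fixed choices.  At least $b/4$
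        steps remain; make them all plus steps.  The path ends with
        $\omega \leqslant 2B + 6 - b/4$, so $Z \leqslant N^{-\kappa}$
        and the path is in $\I$.  Extend it to a maximal member of $\I$.
        By \eqref{for:rigid}, the extension changes no step up to the
        end of the free cycles.  Different choices in those cycles
        therefore give different maximal members, $2^{\lfloor b/4B
        \rfloor}$ in all.
    \end{IEEEproof}

\subsection{Blocks that freeze and blocks that stay neutral}

    Let $c \in (0, 1/2]$ be a constant supplied by strong polarization
    for $\sigma = 2\kappa + 2$.  Let $n/2 \leqslant m \leqslant n$, and
    put $M \coloneqq 2^m$ and $\Delta \coloneqq M^{1-c}$.  A
    \emph{block} is a set of $M$ coordinates obtained by fixing
    $x_{m+1}, \dotsc, x_n$.

    \begin{lemma}                                      \label{lem:block}
        There are linear codes $K_- \subseteq K_+ \subseteq \F_2^M$ with
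        the following properties.

        (i) Every codeword of $C$ restricts to a word of $K_+$ on every
        block.  A word that restricts to a word of $K_-$ on every block
        is in $C$.

        (ii) $\sum_{f\in K_+} e^{-\lambda_c|f|} \leqslant 2^{\Delta+1}$.

        (iii) Let $y \in \F_2^M$ be uniform.  With probability at least
        $1 - 2e^{-\Delta}$, every coset $K'$ of $K_-$ in $K_+$ satisfies
        \[
            \sum_{f\in K'} e^{-\lambda|f+y|} \geqslant
            e^{-\Delta - 2\lambda\sqrt{M\Delta}}
            \sum_{f\in K_+} e^{-\lambda|f+y|}.
        \]
    \end{lemma}

    \begin{IEEEproof}
        For $A \subseteq [m]$, let $Z_A$ be the Bhattacharyya parameter
        after $m$ steps.  Let $K_-$ be spanned by the $x_A$ with $Z_A <
        N^{-\kappa-1}$.  Let $K_+$ be spanned by those with $Z_A
        \leqslant 1 - N^{-\kappa-1}$.  A step at most doubles $Z$, and
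        it at most doubles $1 - Z$.  So all continuations of a path of
        $K_-$ are in $\I$, and no continuation of a path outside $K_+$
        is.  This gives (i).

        Since $M^2 \geqslant N$, strong polarization gives $\dim K_+ -
        \dim K_- \leqslant \Delta$.  By Lemma~\ref{lem:capable} and
        \eqref{ine:I}, $\EE_{1-R} \nu_{K_+} \leqslant \Delta + 1$.  Now
        (ii) follows from \eqref{ine:we}.

        For (iii), consider $\ln \sum_{f\in K'} e^{-\lambda|f+y|}$.  Its
        mean is the same for all cosets, because $y$ is uniform.
        Flipping one bit of $y$ changes it by at most $\lambda$.  By
        McDiarmid's inequality \cite{McD89}, it is within $\lambda
        \sqrt{M\Delta}$ of its mean except with probability
        $2e^{-2\Delta}$.  Take a union bound over the at most $2^\Delta$
        cosets and add up their weights.
    \end{IEEEproof}

    Part (ii) is where the critical temperature enters.  Part (iii) lets
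    a block of random bits play the role of a block of erasures, which
    the BSC does not offer.

\subsection{Proof of Theorem~\ref{thm:polar}(b)}

    Put $\eta \coloneqq (\lambda - \lambda_c)/6\lambda$ and $\gamma
    \coloneqq c/40$.  Take $b$ and $P$ from Lemma~\ref{lem:hover}, and
    use blocks with $m \coloneqq n - 4b$.  Given $\I$, a suitable $P$
    can be found in time polynomial in $N$ by trying every path.  Define
    \begin{gather*}
        Y \coloneqq (n - 2b, n] \setminus P, \qquad
        T \coloneqq (m, n] \setminus P, \\
        \LL \coloneqq \{A \subseteq Y : A \cup P \in \I\}.
    \end{gather*}
    By Lemma~\ref{lem:hover}, $\LL$ has at least $2^{\alpha n}$ maximal
    members.  Given a system of $E$ equations, choose $n = O(\log E)$ so
    large that $E \leqslant 2^b$ and Lemma~\ref{lem:tests} applies.
    Compute the tests for the code $D$ of $\LL$.

    \emph{The received word.}
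    A \emph{column} is a set of coordinates obtained by fixing the
    variables in $T$.  It is a union of blocks.  At least $b$ variables
    of $T$ lie outside $Y$, so at least $2^b \geqslant E$ columns lie
    over each point of $\F_2^Y$.  Give each test $(x, \tau)$ its own
    column over $x$, and set $y \coloneqq \tau x_P$ on that column.
    Call the blocks in these columns \emph{active} and all other blocks
    \emph{idle}.  Fill the idle blocks of $y$ with uniform random bits.

    Put $L_i \coloneqq (-1)^{y_i} \lambda$.  Then $\pi_L(f)$ is
    proportional to $e^{-\lambda|f+y|}$, which we call the \emph{mass}
    of $f$.  With probability $1 - o(1)$, Lemma~\ref{lem:block}(iii)
    holds on every idle block.  Assume that it does, and put
    \[
        \Xi \coloneqq \prod_{\text{idle blocks } G}\,
        \sum_{f\in K_+} e^{-\lambda|f + y|_G|},
    \]
    where $y|_G$ is the restriction of $y$ to the block $G$.

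    \emph{Reading a codeword.}
    For $f = \sum_A u_A x_A \in C$, sum $f$ over all values of the
    variables in $P$.  The result is
    \[
        g_f \coloneqq \sum_{A \supseteq P} u_A x_{A\setminus P},
    \]
    and it lies in $D$ by Lemma~\ref{lem:hover}(ii).  Call $f$
    \emph{bad} if $g_f$ fails at least $E/3$ tests.  For a no-system,
    every codeword is bad.  We show that, for a yes-system, the bad
    codewords have posterior probability $o(1)$.

    \emph{Bad codewords have little mass.}
    Each column splits into
    \[
        w \coloneqq 2^{n-|T|-|P|}
        \geqslant 2^{n-5b} \geqslant N^{1-c/8}
    \]
    subcubes in which only the variables of $P$ vary.  In the column of
    a test $(x, \tau)$, the sum of $f + y$ over each such subcube is
    $g_f(x) + \tau$.  So a failed test forces at least $w$
    disagreements, and a bad codeword has at least $wE/3$ disagreements
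    on the active blocks.

    On the active blocks, split $\lambda$ as $(\lambda - \lambda_c) +
    \lambda_c$.  Then enlarge the sum over bad codewords to all words
    that lie in $K_+$ on every block.  Since $x_P \in C$, the word $y$
    itself lies in $K_+$ on every active block.  By
    Lemma~\ref{lem:block}(ii), the bad codewords have total mass at most
    \begin{equation}
        e^{-(\lambda-\lambda_c) wE/3}\, 2^{(\Delta+1)N/M}\, \Xi.
                                                         \label{ine:bad}
    \end{equation}

    \emph{A yes-system supplies more mass.}
    Let $g \in D$ fail at most $\eta E$ tests.  The codeword $x_P g$ has
    at most $\eta wE$ disagreements with $y$ on the active blocks.  We
    may add any word of $K_-$ to it on each idle block and stay in $C$.
    By Lemma~\ref{lem:block}(iii), these codewords have total mass at
    least
    \begin{equation}
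        e^{-\lambda\eta wE}\,
        e^{-(\Delta + 2\lambda\sqrt{M\Delta}) N/M}\, \Xi.
                                                        \label{ine:good}
    \end{equation}
    We have $\sqrt{M\Delta} \cdot N/M = N M^{-c/2} \leqslant N^{1-c/4}$.
    So the ratio of \eqref{ine:bad} to \eqref{ine:good} is at most
    \[
        \exp\Bigl(
            -\frac{\lambda - \lambda_c}6 N^{1-c/8} + O(N^{1-c/4})
        \Bigr) = o(1).
    \]

    \emph{The decision.}
    Run the sampler on $L$, and accept if it returns a codeword that is
    not bad.  A no-system is never accepted.  A yes-system is accepted
    with probability at least $0.01 - o(1)$.  Given $\I$, all of this
    takes time polynomial in $E$.  If $\I$ is computable in polynomial
    time, we get $\mathrm{NP} = \mathrm{RP}$.  In general, we supply
    $\I$ as advice, amplify, and fix the random bits, which gives
    $\mathrm{NP} \subseteq \mathrm{P/poly}$.
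    \hfill\IEEEQED

\section{Reed--Muller Codes Freeze at the Same Point}     \label{sec:rm}

    Let $\mathrm{RM}(r, n)$ be the code of polynomials of degree at most
    $r$ in $n$ variables.  Its distance is $2^{n-r}$.  If the rate tends
    to $R \in (0, 1)$, then $r = n/2 + o(n)$.

    Such codes correct erasures of any fixed probability $t < 1 - R$
    with vanishing block error \cite{KKM17}.  By the sharp threshold
    theorem of \cite{TiZ00}, the block error at each such $t$ is then
    exponentially small in the distance.  Since $\nu \leqslant N$, this
    implies
    \begin{equation}
        \EE_t \nu_{\mathrm{RM}(r,n)} = o(1/n)
        \quad\text{for fixed } t < 1 - R.                 \label{ine:rm}
    \end{equation}

\subsection{The warm side}

    The dual codes are Reed--Muller codes with rates tending to $1 - R$.
    By \eqref{ine:rm}, $\EE_t \nu_{C^\perp} = o(1)$ for each fixed $t <
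    R$.  Proposition~\ref{pro:sampler} gives the first half of
    Theorem~\ref{thm:rm}.

\subsection{The cold side}

    Let $\lambda > \lambda' > \lambda_c$, $\eta \coloneqq 1/7$, and $b
    \coloneqq \lfloor n/100 \rfloor$.  Put $P \coloneqq [r - b]$.  Among
    the other variables, choose disjoint sets $Y$ and $T$ with $|Y| =
    2b$ and $|Y| + |T| = \lfloor n/4 \rfloor$.  The subsets of $Y$ of
    size at most $b$ form a family with at least $2^b$ maximal members.
    Apply Lemma~\ref{lem:tests} to it, again with $n = O(\log E)$.

    Let $G$ be the set of points where the monomial $x_P$ vanishes.  Let
    $H$ be the subcube where $x_P = 1$ and all variables outside $P \cup
    Y \cup T$ are $0$.  We choose the LLRs as follows.
    \begin{itemize}
        \item On $G$, the LLR is $\lambda$.
        \item At a point of $H$ over $x \in \F_2^Y$, it is the sum of
            $(-1)^\tau \lambda/E$ over the tests $(x, \tau)$.
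        \item Everywhere else, it is $0$.
    \end{itemize}
    All of these lie in $[-\lambda, \lambda]$.

    \emph{A sample vanishes on $G$.}
    Partition $G$ into the subcubes
    \[
        G_k \coloneqq \{x_1 = \dotsb = x_{k-1} = 1,\ x_k = 0\},
        \qquad k \in P.
    \]
    If a codeword vanishes on $G_1, \dotsc, G_{k-1}$, its restriction to
    $G_k$ lies in $\mathrm{RM}(r - k + 1, n - k)$.  That code is a
    shortening of $\mathrm{RM}(r, n - 1)$, whose rate also tends to $R$.
    So the restriction $K$ of $C$ to $G$ has distance at least
    $2^{n-r-1}$.  Summing over $k$ and using \eqref{ine:rm}, we also get
    $\EE_t \nu_K = o(1)$ for each fixed $t < 1 - R$.  Applying
    \eqref{ine:we} at $\lambda'$ gives
    \[
        \sum_{0 \neq f \in K} e^{-\lambda|f|}
        \leqslant 2 \exp\bigl(-(\lambda - \lambda') 2^{n-r-1}\bigr).
    \]
    Every word of $K$ extends to the same number of codewords.  The LLRs
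    on $H$ change the ratio of two posterior probabilities by a factor
    of at most $\exp(\lambda 2^{n/4})$.  Since $n - r = n/2 + o(n)$, a
    sample vanishes on $G$ with probability $1 - o(1)$.

    \emph{A sample solves the system.}
    A codeword that vanishes on $G$ has the form $x_P g$ with $\deg g
    \leqslant b$.  The restrictions of such codewords to $H$ run over
    $\mathrm{RM}(b, \lfloor n/4 \rfloor)$ with equal multiplicities.
    That code has dimension at most $2^{n/10}$.  Fixing the variables in
    $T$ cuts a restriction into $2^{|T|} \geqslant 2^{n/5}$
    \emph{slices}, each of which lies in $D$.  Conditioned on vanishing
    on $G$, a restriction has probability proportional to $e^{-\lambda
    F/E}$, where $F$ is the total number of tests that its slices fail.

    For a yes-system, repeating one good slice gives $F \leqslant \eta E
    2^{|T|}$.  So the conditional probability that every slice fails at
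    least $E/3$ tests is at most
    \[
        2^{2^{n/10}} \exp\bigl(-\lambda (1/3 - \eta) 2^{n/5}\bigr)
        = o(1).
    \]
    For a no-system, every slice fails at least $E/3$ tests.  Accept if
    the sampler returns a codeword that vanishes on $G$ and has a slice
    failing fewer than $E/3$ tests.  The argument ends as in
    Section~\ref{sec:cold}, which proves Theorem~\ref{thm:rm}.
    \hfill\IEEEQED

\section{Conclusion}

    For Reed--Muller codes of constant rate and for the erasure-designed
    polar codes of Theorem~\ref{thm:polar}, worst-case posterior
    sampling turns from easy to NP-hard at an LLR level that depends
    only on the rate.  Beyond that level, no way of avoiding restarts
    can make a sampling decoder both fast and faithful on every channel
    output, unless $\mathrm{NP} \subseteq \mathrm{P/poly}$.

    Three cases remain open.  We have not proved
    Theorem~\ref{thm:polar}(a) for a non-erasure design channel with
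    $\theta < 1 - 1/N$; the bound $\EE_t \nu_{C^\perp} = O(\log N)$ for
    $t < R$ would suffice.  Our Reed--Muller reduction uses soft LLRs,
    so it does not cover the BSC.  Finally, the point $\lambda =
    \lambda_c$ is settled only in the setting of
    Proposition~\ref{pro:agent}.

\end{document}
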